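# In-context Learning for Mixture of Linear Regressions: The Optimal Depth of Softmax Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many layers a softmax transformer needs to learn a symmetric mixture of two $d$-dimensional linear regressions from a prompt of length $n$. We allow any polynomial width, polynomially large weights, bidirectional attention, smooth feed-forward layers and normalization. We require that attention logits and other pre-activations stay moderate on typical prompts. Let $\rho^2$ be the fraction of the label variance due to the signal, and let $\lambda=\rho^2\sqrt{n/d}$. When $\lambda$ exceeds a constant and $n$ is polynomial in $d$, the optimal depth is $\Theta(\log(2+\log d/\log\lambda))$ at every signal-to-noise ratio (SNR). At the statistically optimal prompt length this is $\Theta(\log\log d)$, whereas constant depth suffices for a single regression. The main result is the lower bound, which uses no complexity conjecture. It shows that the output of a shallower transformer is asymptotically independent of the regression vector, however the weights were trained. It also shows that constant depth requires superpolynomial size at this prompt length.

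## 1 Introduction

We study how depth limits in-context learning (ICL) of the mixture of regressions (MoR) model. Each example in the prompt follows one of several linear regressions, and the learner is not told which. We work with the basic instance $y_i=s_i\langle\beta^*,x_i\rangle+v_i$, where the signs $s_i$ are hidden and $v_i$ is noise. The goal is to recover $\pm\beta^*$ from the prompt, or to say something about the label of a query $x_{n+1}$.

The statistical theory of this model is well developed. Its minimax rates are known (Chen et al., 2014). The Expectation-Maximization (EM) algorithm attains them up to logarithmic factors, with an iteration count that grows as the SNR falls (Kwon et al., 2021).

Pathak et al. (2023) showed that a transformer can compute the Bayes predictor when the components are known. Jin, Balasubramanian and Lai (2024) treated unknown components by unrolling gradient EM. At high SNR their transformer has $O(\log(n/d))$ layers, and its analysis starts from a vector whose cosine with $\beta^*$ is at least $0.95$. At low SNR it has $O(\sqrt{n/d}\,\log\log(n/d))$ layers. Their pretraining bound is linear in the depth, so these counts also govern the amount of pretraining data.

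These counts describe one algorithm. They leave open whether the task needs depth at all, since a wide transformer of constant depth might solve it by other means. Excluding this is difficult. Degree counting applies to linear attention but not to softmax, and unrestricted transformers simulate threshold circuits, against which no comparable lower bounds are known.

In this work we settle the question for transformers whose pre-activations are moderate. Our **contributions** are as follows.

- Theorem 4.1 shows that, below an explicit depth, the output of a transformer is close to a variable independent of $\beta^*$. Such a transformer does essentially no better than a predictor that ignores the context.
- Theorem 3.1 gives a matching construction with two heads and hidden dimension $O(d)$. It needs no warm start and attains the minimax rate at bounded SNR. Corollary 4.1 concludes that the order of the optimal depth depends on the SNR and on $n$ only through $\lambda$.
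- Theorem 4.2, the main technical result, applies to any network built from analytic gates. It also covers phase retrieval, symmetric mixtures of nonlinear regressions and spiked covariance models.

### 1.1 Related works

**Depth lower bounds for transformers:** For linear attention and other polynomial architectures, lower bounds follow by counting degrees (Gatmiry et al., 2024; Roy and Karmakar, 2026). For softmax attention, Sanford et al. (2024) obtain logarithmic bounds at sublinear width from a conjecture on parallel computation. Chen, Peng and Wu (2024) prove unconditional bounds for a worst-case composition task, for decoder-only models whose width is a small power of the input length. Hahn (2020) rules out highly sensitive targets such as parity, whereas our target is stable under noise. We know of no earlier unconditional, superconstant depth bound for softmax transformers of arbitrary polynomial width that excludes even weak learning of a statistical ICL task.

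**Lower bounds for spiked models:** Existing results concern matrix-vector queries (Simchowitz et al., 2018), first-order iterations (Celentano et al., 2020) and low-degree polynomials (Schramm and Wein, 2022). Attention multiplies whole matrices, so it lies outside the first two classes. The third does not suffice either. Approximating one $\tanh$ unit to inverse-polynomial accuracy takes degree of order $\log d$, and that degree already expresses spectral methods.

**Techniques:** Our construction combines a weighted covariance matrix (Yi et al., 2014), the purification iteration of McWeeny (1960) and the linearization of softmax with two heads (von Oswald et al., 2023). Giannou et al. (2024) implement related second-order matrix iterations with attention. In the lower bound, controlling derivatives along Gaussian great circles follows Kane (2011). Symmetrizing and then interpolating comes from the polynomial method (Nisan and Szegedy, 1994), and the induction over layers resembles random restrictions (Furst et al., 1984). The new step compares the hidden direction with many weak decoy directions.

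## 2 Preliminaries

**Mixture of regression model:** Let $u$ be uniform on the unit sphere of $\mathbb R^d$, let $\rho\in(0,1]$, and put $\beta^*=\rho u$. For $i\le n+1$,
$$y_i=s_i\langle\beta^*,x_i\rangle+v_i,\qquad x_i\sim\mathcal N(0,I_d),\quad v_i\sim\mathcal N(0,1-\rho^2),\tag{1}$$
where the $s_i$ are uniform signs and all these variables are drawn independently. The labels have unit variance. The SNR of Jin et al. (2024) is $2\rho/\sqrt{1-\rho^2}$, and $\rho=1$ is the noiseless case. Throughout, $n\ge d\ge2$ and
$$\lambda:=\rho^2\sqrt{n/d}.$$

Let $X$ have rows $x_1,\dots,x_n$, and let $y=(y_1,\dots,y_n)$. We will generate the prompt in an equivalent way. Draw $u$, $s\in\{\pm1\}^n$, $y\sim\mathcal N(0,I_n)$ and a standard Gaussian matrix $G\in\mathbb R^{n\times d}$ independently, and set
$$X=G+\Delta(u,s),\qquad \Delta(u,s):=(\rho\,s\odot y-\kappa Gu)u^\top,\qquad \kappa:=1-\sqrt{1-\rho^2}\le\rho^2.\tag{2}$$
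Given $(u,s)$, the pair $(\langle u,x_i\rangle,y_i)$ is then standard bivariate normal with correlation $\rho s_i$, as in (1).

**Transformer architecture:**

**Definition 2.1.** The prompt is embedded as $h_i=W_E(x_i,y_i')+p_i\in\mathbb R^D$ for $i\le n+1$. Here $y_i'=y_i1\{i\le n\}$, and the $p_i$ are arbitrary positional vectors. A transformer of depth $L\ge1$ applies $L$ layers and returns $\mathrm{TF}=W_Oh_{n+1}\in\mathbb R^d$. Each layer has one of three forms.

- *Attention:* $h_i\mapsto h_i+\sum_\nu\sum_{j\in\mathcal M_i}\operatorname{softmax}_j(\langle Q_\nu h_i,K_\nu h_j\rangle)V_\nu h_j$, with arbitrary fixed masks $\mathcal M_i$. The softmax may be omitted, which gives linear attention.
- *Feed-forward:* $h\mapsto h+W_3[\sigma(W_1h+b_1)\odot(W_2h+b_2)]+b_3$.
- *Normalization:* $h\mapsto W_0h+\sum_\nu W_\nu h/\sqrt{\|W_\nu'h\|^2+\varepsilon_\nu}$, with $\varepsilon_\nu>0$. The sum may be empty.

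The activation $\sigma$ extends holomorphically to a neighborhood of the strip $|\operatorname{Im}z|\le1$, with $|\sigma(z)|\le10(1+|z|)$ on the strip. This includes $\tanh$, sigmoid, softplus, SiLU and GELU.

**Definition 2.2 (Stability).** Let $B\ge1$. A transformer is $(S,B)$-*stable* if $nd$, all widths, the number of heads and the absolute values of all parameters are at most $S$, and if the following hold with probability at least $1-1/d$ under (1):

1. All entries of the prompt and of the hidden states have absolute value at most $S$.
2. All softmax logits and all arguments of $\sigma$ have absolute value at most $B$, and $\|\mathrm{TF}\|\le B$.
3. Every quantity under a square root lies in $[1/B,B]$.

**Remark 2.1.** The case to keep in mind is $S=\operatorname{poly}(d)$ and $B=\operatorname{polylog}(d)$. A layer may then have a polynomially large Lipschitz constant. Logits may far exceed $\log n$, so attention can concentrate on a single token. The parameters may depend on $n$, $d$ and $\rho$.

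**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $C,c$ denote positive universal constants that may change between lines.

**Evaluation:** We read $\rho\,\mathrm{TF}$ as an estimate of $\pm\beta^*$. Its relative error is $\operatorname{err}:=\min_\pm\|\mathrm{TF}\pm u\|$. The zero output has $\operatorname{err}=1$.

## 3 Existence of a shallow transformer for MoR

**Theorem 3.1.** *Suppose $d$ and $\lambda$ exceed a universal constant. There is an $(n^C,\lambda\log^2n)$-stable softmax transformer with two heads, hidden dimension $O(d)$ and depth*
$$L\le C\log\Big(2+\frac{\log d}{\log\lambda}\Big)$$
*such that, for every $u$, $\operatorname{err}\le C/\lambda$ with probability at least $1-1/\log d$.*

The error in $\beta^*$ is $C\rho^{-1}\sqrt{d/n}$, which is the minimax rate when the SNR is bounded (Chen et al., 2014). When $\lambda$ is below a constant, the zero output already attains the minimax rate $(d/n)^{1/4}$.

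Just above that threshold, the EM analysis uses about $\sqrt{n/d}$ iterations. Theorem 3.1 uses $O(\log\log d)$ layers however small the SNR is, although its weights depend on $\rho$. The proof is in Appendix A.

## 4 Understanding the depth that MoR tasks require

### 4.1 Shallow transformers cannot use the context

**Theorem 4.1 (Depth lower bound).** *There is a universal constant $C_0$ with the following property. Consider an $(S,B)$-stable transformer of depth $L$, and put*
$$\alpha:=\frac{\log S}{\log d}\ge2,\qquad q:=B+\lambda+\log S.$$
*Suppose that*
$$\alpha^{C_0L}\log q\le\log d.\tag{3}$$

*(a) In the representation (2), there is a function $\overline{\mathrm{TF}}$ of $(G,y,x_{n+1})$ such that $\|\mathrm{TF}-\overline{\mathrm{TF}}\|\le d^{-1/9}$ with probability at least $1-d^{-1/3}$. In particular, $\overline{\mathrm{TF}}$ is independent of $\beta^*$.*

*(b) With probability at least $1-2d^{-1/3}$, $\operatorname{err}^2\ge1-4d^{-1/9}$.*

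*(c) For every loss $\ell$ with values in $[0,1]$ that is $1$-Lipschitz in its first argument,*
$$\mathbb E\,\ell(\mathrm{TF},y_{n+1})\ge\inf_g\mathbb E\,\ell(g(x_{n+1}),y_{n+1})-2d^{-1/9}.$$

Call a transformer *successful* if $\operatorname{err}\le1/2$ with probability at least $1/2$.

**Corollary 4.1 (Optimal depth).** *Fix $A\ge2$ and let $d$ be sufficiently large.*

*(a) Suppose $n\le d^A$ and $\lambda$ exceeds a universal constant. The least depth $L^*$ of a successful transformer in the stability class of Theorem 3.1 satisfies, for some $c_A>0$,*
$$c_A\log\Big(2+\frac{\log d}{\log\lambda}\Big)\le L^*\le C\log\Big(2+\frac{\log d}{\log\lambda}\Big).$$

*(b) If $B,\lambda\le(\log d)^A$, every successful $(S,B)$-stable transformer of depth $L$ has $S\ge d^{(\log d)^{c/L}}$.*

Thus $n\asymp d/\rho^4$ examples suffice at depth $\log\log d$, while bounded depth needs a prompt that is longer by a power of $d$. The cause is the hidden mixture. If all signs were $+1$, a rescaled average of $\tanh(y_i)x_i$ would have error $O(1/\lambda)$, and two layers compute it.

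The lower bound holds for every stable choice of weights, so more pretraining cannot overcome it.

**Remark 4.1 (The role of stability).** At polynomial size, (3) gives $L=\Omega(\log\log d)$ even when $B$ and $\lambda$ are as large as $\exp((\log d)^{0.99})$. One should not expect to reach $B=d^c$. Nested maps $a\mapsto\tanh(d^ca)$ then act as threshold gates, so a superconstant depth bound would separate $\mathsf{TC}^0$ from $\mathsf P$. Exact ReLU units meet the same barrier (Vardi and Shamir, 2020). In particular, the theorem does not cover general ReLU attention as defined by Jin et al. (2024).

### 4.2 Decoupling in analytic networks

Theorem 4.1 follows from a statement that does not mention attention.

**Definition 4.1.** An *analytic network* has as inputs the constant $1$, the entries of $X$ and the entries of a side vector $\xi$.

- A *pre-activation* of level $\ell\in\{1,\dots,L\}$ is a linear combination of inputs and of units of lower levels.
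- A *unit* of level $\ell$ is a fixed real function, its *gate*, of any number of pre-activations of level $\ell$.

The network has *size* $S$ if it has at most $S$ inputs, units and pre-activations in total, and all coefficients are bounded by $S$.

An input is *$B$-stable* if its entries are bounded by $S$, all pre-activations are bounded by $B$, and every gate has the following property. It extends holomorphically to a neighborhood of the closed polydisc of radius $1/B$ around its actual argument, with modulus at most $S$ on that polydisc.

**Theorem 4.2 (Decoupling).** *There is a universal constant $C_1$ with the following property. Let $X$ be given by (2), where $(y,\xi)$ is any random pair independent of $(G,u,s)$ with $\mathbb P(\max_i|y_i|>\log S)\le1/d$. Consider an analytic network with $L$ levels and size $S=d^\alpha\ge nd$, whose input is $B$-stable with probability at least $1-2/d$. Put $q=B+\lambda+\log S$, and suppose that*
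$$(C_1\alpha)^L\log q\le\log d.\tag{4}$$
*Then, with probability at least $1-d^{-1/3}$, every pre-activation is within $d^{-1/9}$ of its conditional median given the background $\mathcal B:=(G,y,\xi)$.*

**Remark 4.2.** For $\rho=1$ we have $Xu=s\odot y$, and $y$ need not be shown to the network. The theorem therefore covers any model in which $x_i$ is independent standard Gaussian orthogonally to $u$, the projection $\langle u,x_i\rangle$ is sub-Gaussian, and its joint law with the label is invariant under changing its sign. Examples are phase retrieval, mixtures $g(\pm\langle\beta^*,x\rangle)+v$ with any link $g$, spiked covariance models and symmetric two-component Gaussian mixtures.

The proof, in Appendix B, has three steps.

1. We add several weak copies of the signal $\Delta$, in directions orthogonal to $u$. Stability implies that resampling these decoys moves every pre-activation by $O(d^{-1/4})$.
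2. A low-degree polynomial that is insensitive to decoys of many different strengths is also insensitive to the true signal.
3. Once the pre-activations of one level are nearly constant given $\mathcal B$, we expand their gates around these constants. A bounded number of terms gives inverse-polynomial accuracy. The next level is then close to a low-degree polynomial, and step 2 applies again.

The degree grows by a factor $O(\alpha)$ per level, which explains (4).

## 5 Conclusions

We have determined, up to constant factors, the depth that stable softmax transformers need to learn a symmetric two-component MoR in context. Constant depth suffices for one regression, while the mixture needs $\Theta(\log\log d)$ layers at the optimal prompt length, at any polynomial width.

The results are theoretical, and we report no simulations. It remains open to find the optimal depth for each mixture with more components, and to decide whether gradient training finds a solution of optimal depth.

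## Appendix A. Proof of the Theorem in Section 3

Each token holds a bounded number of $d$-dimensional registers and attends to the first $n$ tokens. The positional vector supplies a flag for the query and a register $p_i$. We set $p_i=e_i$ and $p_{d+i}=-e_i$ for $i\le d$, and $p_i=0$ otherwise. This is possible because $n\ge\lambda^2d\ge2d$.

**Two softmax heads compute a covariance.** Let $\theta=n^{-20}$. For queries $z$, keys $k_j$ and values $w_j$ of norm at most $n^2$, Taylor expansion in $\theta$ gives
$$\frac1{2\theta}\sum_{j\le n}\big[\operatorname{softmax}_j(\theta\langle z,k_j\rangle)-\operatorname{softmax}_j(-\theta\langle z,k_j\rangle)\big]w_j=\Big(\frac1n\sum_{j\le n}w_jk_j^\top-\bar w\bar k^\top\Big)z+O(n^{-10}),\tag{5}$$
where bars denote averages over $j\le n$. The left side is exactly odd in $z$, and all logits are bounded by $1$.

**The initial matrix.** Let $\psi(y)=\psi_0-\tanh(y+1)+\tanh(y-1)$, with $\psi_0$ chosen so that $\mathbb E\psi(y_1)=0$. The function $\psi$ is bounded, even and increasing in $|y|$, so $\mu:=\mathbb E[\psi(y_1)y_1^2]>0$. One feed-forward layer with $\sigma=\tanh$ writes $w_i=\psi(y_i)x_i$ and $g_i=1\{i=n+1\}x_i$.

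Fix $u$. By (2), $\mathbb E[x_i\mid y_i]=0$ and $\mathbb E[x_ix_i^\top\mid y_i]=I+\rho^2(y_i^2-1)uu^\top$. Hence $\mathbb Ew_i=0$ and $\mathbb E\,w_ix_i^\top=\mu\rho^2uu^\top$. Both $w_i$ and $x_i$ are sub-Gaussian. Bernstein's inequality and a net of the sphere give, with probability at least $1-Ce^{-d}$,
$$\Big\|\frac1n\sum_{j\le n}w_jx_j^\top-\bar w\bar x^\top-\mu\rho^2uu^\top\Big\|\le C\sqrt{d/n}.$$
Apply (5) with $z=p_i$ and $k_j=x_j$, and divide by $\mu\rho^2\ge\mu/\sqrt n$. This writes $a_i=A_0p_i$ for a matrix $A_0$ with $\|A_0-uu^\top\|\le C/\lambda$.

**Purification.** Suppose $a_i=Ap_i$ for all $i$. With keys $p_j$ and values $a_j$, the matrix in (5) is $2A/n$. So one layer can apply $A$ to any linear combination of registers.

Use one layer to write $b_i=Aa_i$, a second to add $A(3a_i-2b_i-p_i)$ to $a_i$, and a linear layer to erase $b_i$. By oddness, the new registers are exactly $A'p_i$ for some matrix $A'$. If $\|A\|\le2$, then $A'=3A^2-2A^3+O(n^{-8})$.

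For the exact iteration, put $E_j=A_j^2-A_j$. Then
$$A_{j+1}-A_j=E_j(I-2A_j),\qquad E_{j+1}=E_j^2(4E_j-3I).$$
Since $\|E_0\|\le C/\lambda$, the iterates converge to an idempotent $\Pi$, with
$$\|A_j-\Pi\|\le(C/\lambda)^{2^j},\qquad\|\Pi-uu^\top\|\le C/\lambda<1.$$
Idempotents at distance less than $1$ have equal rank. Thus $\Pi=\hat u\hat w^\top$, where $\|\hat u\|=1$, $1\le\|\hat w\|\le2$ and $\|\hat u-u\|\le C/\lambda$.

Take $j=\lceil\log_2(4+4\log d/\log\lambda)\rceil$ steps, so that $\|A_j-\Pi\|\le(\lambda d)^{-2}$. The iteration is $C$-Lipschitz on $\{\|A\|\le2\}$. The errors from (5) therefore add at most $C^jn^{-8}\le(\lambda d)^{-2}$.

**Output.** One more layer applies the final matrix to $g_i$. The result $c_i$ is zero for $i\le n$. When $\|x_{n+1}\|\le2\sqrt d$,
$$c_{n+1}=\gamma\hat u+O\big(\sqrt d\,(\lambda d)^{-2}\big),\qquad\gamma:=\langle\hat w,x_{n+1}\rangle.$$
A normalization layer returns $c_{n+1}/\sqrt{\|c_{n+1}\|^2+1/(\lambda\log^2d)}$. Given the first $n$ examples, $\gamma$ is centered Gaussian with variance in $[1,4]$. Thus $|\gamma|\ge1/\log d$ except with probability $0.8/\log d$, and in that case $\operatorname{err}\le C/\lambda$.

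With probability at least $1-1/d$, the concentration bounds above hold together with $\max_i\|x_i\|\le n$, $\max_i|y_i|\le\log n$ and $|\gamma|\le\log d$. On that event, Definition 2.2 holds with $S=n^C$ and $B=\lambda\log^2n$. ∎

## Appendix B. Proof of Theorems in Section 4

### B.1 Conventions

Sections B.1–B.6 prove Theorem 4.2. Put
$$r=\lceil50\alpha\rceil,\qquad m=r^L+1,\qquad p=3\log S,$$
and let $J$ be the least odd integer with $J\ge4\log_2S$. We have $m\le(52\alpha)^L$. Choosing $C_1$ large in (4) therefore ensures that
$$q^{CLm}\le d^{1/100}\tag{6}$$
for each universal constant $C$ below. It also ensures $L,m\le q$ and $J\le7q$. Since $q\ge\log d$, both $d$ and $q$ exceed any prescribed constant.

We use the following observation twice.

**Continuation principle.** Let the inputs depend holomorphically on $z$ in $|z|\le R$. Suppose they are bounded by $S$, real for real $z$, and $B$-stable at $z=0$. Suppose also that all pre-activations of levels below $\ell$ extend holomorphically to the disc and stay within $1/B$ of their values at $0$.

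Then each pre-activation of level $\ell$ extends to a holomorphic function bounded by $S^3$, which agrees with the network for real $z$. By Cauchy's estimates, on $|z|\le R/2$ it is within $S^32^{-J}\le1/S$ of its Taylor polynomial of degree $J$.

### B.2 Bounded pre-activations have bounded derivatives

Fix $(u,s,y,\xi)$. For a pre-activation $a$, define
$$f_a(G):=a\big(G(I-\kappa uu^\top)+\rho(s\odot y)u^\top\big).$$

**Lemma B.1.** *With probability at least $1-q^4/d$, the triple $(\mathcal B,u,s)$ is* regular *in the following sense. The input is $B$-stable, $\|G\|\le3\sqrt n$, $\max_i|y_i|\le q$, and*
$$\|\nabla^jf_a(G)\|_F\le j!\,q^{8Lj}\qquad\text{for all pre-activations $a$ and all }1\le j\le J.$$

*Proof.* Let $G'$ be an independent copy of $G$, and put $G_\varphi=G\cos\varphi+G'\sin\varphi$. For each real $\varphi$, the input built from $G_\varphi$ has the correct law.

Let $\tau_\ell=q^{-6(\ell-1)}$. Let $\mathcal N$ consist of $0$ and the $J+1$ Chebyshev nodes of each interval $[-\tau_\ell/2,\tau_\ell/2]$, $\ell\le L$. Let $\mathcal E$ be the event that the inputs at all $\varphi\in\mathcal N$ are $B$-stable, that $\|G\|,\|G'\|\le3\sqrt n$, and that $\max_i|y_i|\le q$. A union bound gives $\mathbb P(\mathcal E^c)\le q^3/d$. On $\mathcal E$, the inputs are bounded by $S$ for all complex $|\varphi|\le1$.

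We claim that, on $\mathcal E$, each $F(\varphi)=f_a(G_\varphi)$ of level $\ell$ is holomorphic and satisfies
$$|F(\varphi)-F(0)|\le1/B\qquad\text{for }|\varphi|\le\tau_{\ell+1}.\tag{7}$$
Assume this for lower levels. By the continuation principle, $F$ is within $1/S$ of its Taylor polynomial $T$ on $|\varphi|\le\tau_\ell/2$. Stability gives $|T|\le B+1$ at the Chebyshev nodes. By Fact C.1, for $|\varphi|\le\tau_\ell q^{-6}$,
$$|T(\varphi)-T(0)|\le(2J+1)(B+1)\big(e^{2J^2|\varphi|/\tau_\ell}-1\big)\le\frac1{2B}.$$
This proves (7). Cauchy's estimates now give $|F^{(j)}(0)|\le j!\,q^{6Lj}$ on $\mathcal E$, for all $a$ and all $j\ge1$.

With probability at least $1-2q^3/d$, we have $\mathbb P(\mathcal E\mid\mathcal B,u,s)\ge1/2$. Fix such a triple. Its input is stable, so $f_a$ is analytic near $G$. By the chain rule, $F^{(j)}(0)$ is a polynomial of degree at most $j$ in $G'$, with leading part $\langle\nabla^jf_a(G),G'^{\otimes j}\rangle$. Its $j$-th Hermite component has $L^2$ norm $\sqrt{j!}\,\|\nabla^jf_a(G)\|_F$. Fact C.2 therefore gives
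$$\|\nabla^jf_a(G)\|_F\le(Cj)^j\,j!\,q^{6Lj}\le j!\,q^{8Lj}\qquad(j\le J).\qquad∎$$

### B.3 Weak decoys have little influence

Write $\omega_0=(u_0,s_0)=(u,s)$. Let $u_0,u_1,\dots,u_m$ be the first columns of a Haar matrix $O\in SO(d)$. From here on, $s_1,\dots,s_m\in\{\pm1\}^n$ denote fresh uniform sign vectors. The pairs $\omega_i=(u_i,s_i)$ are exchangeable and independent of $\mathcal B$. We call $\omega_1,\dots,\omega_m$ the *decoys*.

Using the same $G$ and $y$ in (2), put
$$\Delta_i=\Delta(\omega_i),\qquad\Gamma=\sum_{i=1}^m\frac im\Delta_i.$$
Since $\Gamma u_0=0$, every pre-activation satisfies
$$a(X+z\Gamma)=f_a(G+z\Gamma).\tag{8}$$

**Lemma B.2.** *Condition on a regular $(\mathcal B,\omega_0)$. For $1\le j\le J$ and every fixed tensor $T$ with $\|T\|_F\le1$, the variable $\langle T,\Gamma^{\otimes j}\rangle$ has mean at most $q^{5j}$ in absolute value, and standard deviation at most $d^{-1/4}q^{5j}$.*

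*Proof.* The matrix $\Gamma$ is the image of
$$\Xi=\big(\rho\,s_iu_i^\top,\ \rho^2\sqrt n\,u_iu_i^\top\big)_{1\le i\le m}$$
under a fixed linear map of norm at most $\sqrt{m(q^2+9)}\le q^2$. So $\langle T,\Gamma^{\otimes j}\rangle=\langle T',\Xi^{\otimes j}\rangle$ with $\|T'\|_F\le q^{2j}$.

For an independent copy $\Xi'$,
$$\langle\Xi,\Xi'\rangle=\sum_{i=1}^m\Big(\rho^2\langle s_i,s_i'\rangle\langle u_i,u_i'\rangle+\rho^4n\langle u_i,u_i'\rangle^2\Big).$$
The $L^k$ norms of $\langle s_i,s_i'\rangle$ and $\langle u_i,u_i'\rangle$ are at most $\sqrt{kn}$ and $\sqrt{k/(d-1)}$. Hence
$$\|\langle\Xi,\Xi'\rangle\|_{2j}\le Cmj(\lambda+\lambda^2)\le q^5.$$

Let $\mathcal K$ be the integral operator with kernel $\langle\Xi,\Xi'\rangle^j$, acting on square-integrable functions of the decoys. It is positive semidefinite, with Hilbert–Schmidt norm at most $q^{5j}$. For every $g$,
$$\big|\mathbb E[g\langle T',\Xi^{\otimes j}\rangle]\big|\le q^{2j}\|\mathbb E[g\,\Xi^{\otimes j}]\|_F=q^{2j}\langle g,\mathcal Kg\rangle^{1/2}.\tag{9}$$
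Taking $g=1$ bounds the mean.

The operator $\mathcal K$ commutes with rotations of $u_0^\perp$ and with signed permutations of each $s_i$. These act transitively on the decoys, so the constant function is an eigenfunction. Consider an eigenspace of $\mathcal K$ on $1^\perp$ with nonzero eigenvalue. We claim that its dimension is at least $d-1$.

- If $SO(d-1)$ acts nontrivially on it, this follows from Fact C.4.
- Otherwise it consists of functions of the signs alone, of degree at most $j<n$. It is invariant under sign changes, so it contains a nonconstant monomial. Permuting coordinates gives at least $n$ distinct monomials.

Every eigenvalue on $1^\perp$ is therefore at most $q^{5j}/\sqrt{d-1}$. Maximizing (9) over unit vectors $g\perp1$ bounds the standard deviation. ∎

**Lemma B.3.** *There is a deterministic $R\in[q^{-CL},1]$ with the following property. Condition on a regular $(\mathcal B,\omega_0)$. With probability at least $1-1/S$, for every pre-activation $a$, the function $F(z)=a(X+z\Gamma)$ satisfies the following on $[-R,R]$:*

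1. *$|F(z)-F(0)|\le1/(2B)$.*
2. *$F$ is within $1/S$ of a polynomial of degree at most $J$.*
3. *$F$ is within $d^{-1/4}$ of a function $\tilde F$ determined by $(\mathcal B,\omega_0)$.*

*Proof.* By (8), the Taylor coefficients of $F$ at $0$ are $c_j=\langle\nabla^jf_a(G),\Gamma^{\otimes j}\rangle/j!$. Each is a polynomial of degree at most $2j$ in the decoys.

Combine Lemmas B.1 and B.2 with Fact C.3, and take a union bound over at most $SJ$ coefficients. For a suitable $M=q^{CL}$, with probability at least $1-SJe^{-p}\ge1-1/S$,
$$|\mathbb Ec_j|\le M^j,\qquad|c_j-\mathbb Ec_j|\le d^{-1/4}M^j\qquad\text{for all $a$ and all }1\le j\le J.$$

Work on this event, and let $R_\ell=2^{-\ell}/(8BM)$. By regularity, the inputs are bounded by $S$ for $|z|\le1$. We show by induction that item 1 holds at level $\ell$ on the complex disc $|z|\le R_\ell$. The continuation principle applies on the disc of radius $R_{\ell-1}=2R_\ell$, and gives
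$$|F(z)-F(0)|\le2\sum_{j=1}^J(MR_\ell)^j+\frac1S\le\frac1{2B}.$$
Take $R=R_L$. Item 2 follows from the same principle. Item 3 holds with $\tilde F(z)=F(0)+\sum_{j=1}^Jz^j\,\mathbb Ec_j$. ∎

### B.4 A low-degree polynomial cannot single out the signal

Fix $\mathcal B$ and a real number $t$ with $R/(J+1)\le|t|\le R$. Put
$$Z=\Delta_0+t\Gamma=\sum_{i=0}^mt_i\Delta_i,\qquad t_0=1,\quad t_i=\frac{ti}m\ \ (i\ge1).$$
Let $\Lambda=(2m/|t|)^m$. Then $\Lambda\le q^{CLm}$, so $\Lambda\le(d-1)/2$ by (6).

**Lemma B.4.** *Let $P$ be a fixed polynomial on $\mathbb R^{n\times d}$ of degree less than $m$, and let $Y=P(Z)$. Then*
$$\|Y-\mathbb EY\|_2\le3\Lambda\,\|Y-\mathbb E[Y\mid\omega_0]\|_2.$$

*Proof.* Assume $\mathbb EY=0$. For the moment, treat $t_0,\dots,t_m$ as variables. By exchangeability,
$$\mathbb E\Big[P\Big(\sum_{i=0}^mt_i\Delta_i\Big)\,\Big|\,\omega_0=\omega\Big]$$
is a polynomial of degree less than $m$ that is symmetric in $t_1,\dots,t_m$. It is therefore a polynomial in $t_0$ and the power sums $\sum_{i\ge1}t_i^k$, of weighted degree less than $m$.

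Substitute $\sum_{i\ge1}t_i^k=\sum_{i\ge0}t_i^k-t_0^k$, and freeze the full power sums $\sum_{i\ge0}t_i^k$ at their actual values. The result is a polynomial $\Phi(t_0,\omega)$ of degree less than $m$ in $t_0$. The full power sums do not change when the indices are permuted. Exchangeability thus gives, with the same $\Phi$,
$$\mathbb E[Y\mid\omega_i=\omega]=\Phi(t_i,\omega)\qquad\text{for every }i=0,\dots,m.$$

Lagrange interpolation writes $\Phi(1,\cdot)$ as a combination of $\Phi(t_1,\cdot),\dots,\Phi(t_m,\cdot)$. The nodes are $|t|/m$ apart, so the absolute values of the coefficients sum to at most $\Lambda$. With $Y_0=\mathbb E[Y\mid\omega_0]$, we obtain
$$\|Y_0\|_2\le\Lambda\max_{i\ge1}\|\mathbb E[Y\mid\omega_i]\|_2.$$

Given $\omega_i$ with $i\ge1$, the vector $u_0$ is uniform on the equator $u_i^\perp$, and $s_0$ is independent of it. By Fact C.4, $\|\mathbb E[Y_0\mid\omega_i]\|_2\le\|Y_0\|_2/(d-1)$. Therefore
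$$\|Y_0\|_2\le\Lambda\|Y-Y_0\|_2+\tfrac12\|Y_0\|_2.$$
It follows that $\|Y\|_2\le(1+2\Lambda)\|Y-Y_0\|_2$. ∎

### B.5 Induction over levels

Call $\mathcal B$ *good* if $(\mathcal B,\omega_0)$ is regular with conditional probability at least $1-d^{-1/2}$. Fix a good $\mathcal B$, and fix $t$ as in Section B.4. In this section, all pre-activations are evaluated at $X+t\Gamma=G+Z$, and all probabilities refer to $\omega_0,\dots,\omega_m$.

Let $\epsilon=d^{-1/8}$. A variable has *type $k$* on an event $\Omega$ if, on $\Omega$, it equals $\sum_{j\ge0}P_j(Z)$, where the $P_j$ are fixed real polynomials with
$$\deg P_j\le jk\quad(j\ge0),\qquad|P_j(Z)|\le\epsilon^j\ \text{ on }\Omega\quad(j\ge1).$$
Such a variable is within $2\epsilon$ of the constant $P_0$ on $\Omega$.

**Lemma B.5.** *There is an event of probability at least $1-3d^{-1/2}$ on which every pre-activation of level $\ell$ has type $r^\ell$, for all $\ell\le L$.*

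*Proof.* Start with the event $\Omega$ that $(\mathcal B,\omega_0)$ is regular and the conclusions of Lemma B.3 hold. Its probability is at least $1-2d^{-1/2}$. We will remove a set of probability at most $S^{-3}$ for each pre-activation, so $\mathbb P(\Omega^c)\le3d^{-1/2}$ throughout.

Suppose all pre-activations of levels below $\ell$ have type $k=r^{\ell-1}$. This is vacuous when $\ell=1$.

*Expanding the gates.* Consider a unit of level below $\ell$, with gate $\phi$. Collect the expansions of its arguments into vectors $\mathbf P_j$. On $\Omega$, the constant vector $\mathbf P_0$ is within $2\epsilon+1/(2B)$, in each coordinate, of the argument at the stable input $X$. So $\phi$ is holomorphic and bounded by $S$ on the polydisc of radius $1/(4B)$ around $\mathbf P_0$.

By (6), $\sum_{j\ge1}\epsilon^{j/2}\le1/(4B)$. On $\Omega$, the function
$$\zeta\mapsto\phi\Big(\mathbf P_0+\sum_{j\ge1}\zeta^j\mathbf P_j(Z)\Big)$$
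is therefore holomorphic and bounded by $S$ for $|\zeta|\le\epsilon^{-1/2}$. Its value at $\zeta=1$ is the unit.

Its $j$-th Taylor coefficient is a sum of derivatives of $\phi$ at $\mathbf P_0$, applied to vectors $\mathbf P_{j_1}(Z),\mathbf P_{j_2}(Z),\dots$ with $j_1+j_2+\dots=j$. It is thus a fixed polynomial in $Z$ of degree at most $jk$. By Cauchy's estimates, it is bounded by $S\epsilon^{j/2}$ on $\Omega$.

*Regrouping.* Let $a$ have level $\ell$. The inputs are affine in $Z$, so on $\Omega$,
$$a=\sum_{j\ge0}U_j(Z),\qquad\deg U_j\le jk,\qquad|U_j(Z)|\le S^3\epsilon^{j/2}\quad(j\ge2).$$
Define
$$Y=\sum_{j\le r}U_j(Z),\qquad P_i=\sum_{(i-1)r<j\le ir}U_j\quad(i\ge2).$$
Then $\deg P_i\le irk$. The choice of $r$ gives $S^3\epsilon^{r/2}\le\epsilon^2$, so $|P_i(Z)|\le\epsilon^{2(i-1)}\le\epsilon^i$ on $\Omega$. In particular, $|a-Y|\le2d^{-1/4}$ there. It remains to show that $Y$, which has degree at most $r^\ell<m$ in $Z$, is nearly constant.

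*The leading term.* By item 3 of Lemma B.3, $Y$ is within $3d^{-1/4}$ of a function of $\omega_0$ on $\Omega$. Let $Y'$ be obtained by resampling the decoys given $\omega_0$. Concretely, use fresh signs and replace $O$ by $O\operatorname{diag}(1,O')$, with $O'$ Haar in $SO(d-1)$. Then $|Y-Y'|\le6d^{-1/4}$ except with probability $6d^{-1/2}$.

The difference $Y-Y'$ is a polynomial of degree $O(m)$ in $O$, $O'$ and the signs. Cauchy–Schwarz and Fact C.3 give
$$\|Y-Y'\|_2^2\le36d^{-1/2}+3d^{-1/4}\|Y-Y'\|_4^2\le36d^{-1/2}+C^md^{-1/4}\|Y-Y'\|_2^2.$$
By (6), $C^md^{-1/4}\le1/2$. Hence
$$\|Y-\mathbb E[Y\mid\omega_0]\|_2\le\|Y-Y'\|_2\le9d^{-1/4}.$$
Lemma B.4 yields $\|Y-\mathbb EY\|_2\le27\Lambda d^{-1/4}$. By Fact C.3 and (6), except with probability $e^{-p}=S^{-3}$,
$$|Y-\mathbb EY|\le27e\,p^{Cm}\Lambda\,d^{-1/4}\le q^{CLm}d^{-1/4}\le\epsilon.$$
Remove the exceptional set from $\Omega$. Taking $P_0=\mathbb EY$ and $P_1(Z)=Y-\mathbb EY$ shows that $a$ has type $rk$. ∎

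### B.6 Proof of Theorem 4.2

By Lemma B.1 and Markov's inequality, $\mathcal B$ is good except with probability $q^4d^{-1/2}$. Fix a good $\mathcal B$. We now remove the decoys.

Let $z_0,\dots,z_J$ be the Chebyshev nodes of $[-R,R]$. Since $J$ is odd, $|z_b|\ge R/(J+1)$ for every $b$. Apply Lemma B.5 with $t=z_b$ for each $b$. Except with conditional probability $3(J+1)d^{-1/2}$, every value $a(X+z_b\Gamma)$ is within $2\epsilon$ of a constant.

Let $\bar a$ be the value at $0$ of the polynomial that interpolates these constants. Item 2 of Lemma B.3 and Fact C.1 give
$$|a(X)-\bar a|\le(2J+2)(2\epsilon+1/S)\le\tfrac12d^{-1/9}.$$
This holds with conditional probability greater than $1/2$, so the conditional median of $a(X)$ is also within $\frac12d^{-1/9}$ of $\bar a$. The total failure probability is at most $(q^4+3J+3)d^{-1/2}\le d^{-1/3}$. ∎

### B.7 Proof of Theorem 4.1

**The transformer as an analytic network.** Take $\xi=(y,x_{n+1})$. We use five kinds of gates: the identity, the product of two numbers, $\sigma$, the inverse square root, and a coordinate of the softmax.

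On the event of Definition 2.2, the arguments of identities and products are bounded by $S^C$. We divide them by $S^C$ and restore the factor in the next linear combination. The arguments of the other gates are bounded by $B$.

The inverse square root is holomorphic and bounded by $\sqrt{2B}$ within distance $1/(2B)$ of $[1/B,B]$. For real $a_k$ and complex $|z_k|\le1$,
$$\operatorname{Re}\sum_ke^{a_k+z_k}\ge e^{-1}\cos(1)\sum_ke^{a_k}.$$
So every softmax coordinate is holomorphic and bounded by $14$ on the unit polydisc around any real point, whatever the number of tokens.

Attention takes three levels: query–key products, the softmax, and products with the values. The other layers take at most three. One level of identity gates stores the new hidden state. Including the embedding and the output, the network has at most $4L+2$ levels and size $S^C$.

**Part (a).** For a Haar orthogonal matrix $U$ and a fixed vector $w$ with $\|w\|\le B$, all coordinates of $\sqrt d\,Uw$ are bounded by $B\log d$ except with probability $1/d$. By Fubini's theorem, some fixed $U$ has the following property. If the coordinates of $\sqrt d\,U\,\mathrm{TF}$ are taken as the last pre-activations, the input is $(2B\log d)$-stable with probability at least $1-2/d$.

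The parameter $q$ of this network is at most the cube of that in (3). So (3) implies (4) when $C_0$ is large. By Theorem 4.2, with probability at least $1-d^{-1/3}$, each coordinate of $\sqrt d\,U\,\mathrm{TF}$ is within $d^{-1/9}$ of a function of $\mathcal B$. Summing squares proves (a).

**Part (b).** The vector $\overline{\mathrm{TF}}$ is independent of $u$. By Chebyshev's inequality, $|\langle\overline{\mathrm{TF}},u\rangle|\le d^{-1/4}\|\overline{\mathrm{TF}}\|$ except with probability $d^{-1/2}$. Together with (a) and $\|\mathrm{TF}\|\le B$, this gives
$$|\langle\mathrm{TF},u\rangle|\le d^{-1/9}+(B+1)d^{-1/4}\le2d^{-1/9}$$
with probability at least $1-2d^{-1/3}$. Finally, $\operatorname{err}^2\ge1-2|\langle\mathrm{TF},u\rangle|$.

**Part (c).** The pair $(G,y)$ is independent of $(x_{n+1},y_{n+1})$. Given $(G,y)$, the predictor $\overline{\mathrm{TF}}$ is a function of the query alone, so its expected loss is at least the stated infimum. By (a), the expected losses of $\mathrm{TF}$ and $\overline{\mathrm{TF}}$ differ by at most $d^{-1/9}+d^{-1/3}$. ∎

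### B.8 Proof of Corollary 4.1

By Theorem 4.1(b), a successful transformer has
$$\alpha^{C_0L}>\frac{\log d}{\log q}.\tag{10}$$

In (a), $\alpha=O_A(1)$ and $\log q=O_A(\log\lambda+\log\log d)$. If $\lambda\le d$, the right side of (10) is at least $c_A\sqrt{\log d/\log\lambda}$. Taking logarithms and using $L\ge1$ gives the lower bound. If $\lambda>d$, the bound $L\ge1$ suffices. The upper bound is Theorem 3.1.

In (b), there is nothing to prove if $\alpha\ge\log d$. Otherwise $\log q=O_A(\log\log d)$, and (10) gives $\alpha\ge(\log d)^{1/(2C_0L)}$ for large $d$. ∎

## Appendix C. Auxiliary Results

**Fact C.1 (Chebyshev interpolation and Markov's inequality).** Let $T$ be a polynomial of degree at most $J$. Suppose $|T|\le M$ at the Chebyshev nodes $h\cos\frac{(2b+1)\pi}{2J+2}$, $0\le b\le J$, of $[-h,h]$. Then $|T^{(j)}|\le(2J+1)M(J^2/h)^j$ on $[-h,h]$ for all $j\ge0$.

**Fact C.2 (Carbery and Wright, 2001).** A nonzero polynomial $P$ of degree at most $j$ in independent standard Gaussians satisfies $\mathbb P(|P|\le\delta\|P\|_2)\le Cj\delta^{1/j}$ for all $\delta>0$. Consequently, $\mathbb P(|P|\le M)\ge1/2$ implies $\|P\|_2\le(Cj)^jM$.

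**Fact C.3 (Hypercontractivity).** Let $d\ge10$. Let $P$ be a polynomial of degree $k\le d/2$ in the entries of independent Haar matrices in $SO(d)$ and $SO(d-1)$ and in independent uniform signs. For $p\ge2$,
$$\|P\|_p\le p^{Ck}\|P\|_2,\qquad\text{and hence}\qquad\mathbb P\big(|P|>e\,p^{Ck}\|P\|_2\big)\le e^{-p}.$$

For signs, this is Bonami's inequality. The group $SO(d)$ has Ricci curvature $(d-2)/4$, so its heat semigroup is a contraction from $L^2$ to $L^p$ at time $C(\log p)/d$ (Bakry et al., 2014, Chapter 5). Polynomials of degree at most $k$ form an invariant subspace, on which the Laplace eigenvalues are at most $k(d+k)/2$. This gives the bound on each group. Minkowski's inequality combines the three factors.

**Fact C.4 (Rotations and the sphere).** Let $d\ge10$.

1. Every nontrivial representation of $SO(d-1)$ has dimension at least $d-1$.
2. On the unit sphere of $\mathbb R^d$, averaging over the equator $u^\perp$ has $L^2$ operator norm $1/(d-1)$ on functions of mean zero.

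For the second statement, the Funk–Hecke formula shows that this operator annihilates odd harmonics and multiplies harmonics of degree $2k$ by $(-1)^k\prod_{i=1}^k\frac{2i-1}{d+2i-3}$.
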